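# Detection Boundary of the Wasserstein Goodness-of-Fit Test under Adversarial Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the goodness-of-fit test that rejects when the quadratic Wasserstein distance between the sample and the null is large. Tang and Yang (2023) reach the optimal detection boundary under adversarial losses by truncating an empirical negative Sobolev norm at a level tuned to the smoothness $\alpha$ of the density. The Wasserstein distance is a nonlinear version of such a norm with no tuning parameter, so we ask which smoothness it is implicitly tuned to. For testing uniformity on the torus of dimension $d\ge5$, the answer is $\alpha=d/4$. At this smoothness the test is minimax optimal simultaneously under the $\ell_1$, $\ell_2$ and 1-Wasserstein losses. At every other smoothness it loses a power of the sample size $n$. We find its exact detection boundary for all $\alpha\ge d/4$ and all Sobolev and Hölder adversarial losses. Under the Wasserstein loss the boundary is $n^{-1/4-1/d}$, far below the $n^{-1/d}$ error of the empirical measure. The main tool is an approximate Pythagorean identity for the expected empirical Wasserstein cost, valid for every density of finite entropy.

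## 1 Introduction

Goodness-of-fit testing asks whether a sample was drawn from a prescribed distribution. Classical tests on the real line compare distribution functions, as do the Kolmogorov–Smirnov and Cramér–von Mises tests, or quantile functions (del Barrio et al., 1999). They have no tuning parameter.

Minimax tests, in contrast, usually smooth the data at a carefully chosen scale (Ingster, 1987; Arias-Castro et al., 2018). Tang and Yang (2023) developed this theory, for both two-sample and goodness-of-fit problems, under the adversarial losses
$$d_{\mathcal F}(p,q)=\sup_{f\in\mathcal F}\Big|\int f\,(p-q)\Big|. \tag{1}$$
For $\alpha$-smooth densities and $\gamma$-smooth discriminators, the optimal boundary is $n^{-2(\alpha+\gamma)/(4\alpha+d)}\vee n^{-1/2}$ up to logarithms. Their statistic $T_{\gamma,J}$ attains it by cutting off an empirical negative norm at frequency $2^J\asymp n^{2/(4\alpha+d)}$.

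Hallin et al. (2021) proposed a multivariate test without smoothing, which compares the empirical Wasserstein distance with its null quantile. They proved consistency against fixed alternatives. The triangle inequality gives power at Wasserstein separation $\gg n^{-1/d}$, and it has been suggested for the $W_1$ version that this much is needed (Chewi et al., 2024). For the squared distance $W_2^2$, del Barrio and Loubes (2019) proved a central limit theorem at fixed alternatives. Its worst-case bias is of order $n^{-2/d}$ when $d\geq5$ (Chizat et al., 2020; Manole and Niles-Weed, 2024). Feng and Mordant (2026) and Feng (2026) recently found its null distribution on the torus.

These results do not determine the power, because the null fluctuations are much smaller than the bias. One has to know how the bias changes between the null and the alternative. Detection thresholds are known for some graph-based tests (Bhattacharya, 2020), but to our knowledge not for the Wasserstein test in higher dimensions.

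In this work we control that change for the uniform null on the torus. The Wasserstein statistic turns out to behave like $T_{1,J}$ with the cutoff frozen at $2^J=n^{1/d}$, as the matching ansatz of Caracciolo et al. (2014) would suggest. This is the optimal cutoff exactly when $\alpha=d/4$. We prove that for $d\geq5$ the test is minimax optimal if and only if $\alpha=d/4$ and $\gamma\le1$. For $d=3,4$ it attains the root-$n$ rate under the Wasserstein loss, up to a logarithm when $d=4$, if and only if $\alpha\ge d/2-1$.

Section 2 sets up the losses and the minimax benchmark, and Section 3 recalls facts about the Wasserstein distance. Section 4 studies the statistic under alternatives. Section 5 gives the detection boundary. Proofs are in the Appendix.

## 2 Adversarial Losses

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$ with $d\ge3$, and let $\lambda$ be its uniform measure. We observe i.i.d. points $X_1,\dots,X_n$, $n\geq3$, with density $p$ and empirical measure $P_n$. The null hypothesis is $\mathbb H_0:p=1$, and $\mathbb E_0$ is the expectation under it.

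Write $\|g\|_{H^s}^2=\sum_{k\ne0}|2\pi k|^{2s}|\hat g_k|^2$. For $\alpha>0$ and $L>1$, let $\mathcal P_L^\alpha$ be the set of densities with $\|p\|_\infty\le L$ and $\|p-1\|_{H^\alpha}\le L$. These densities may vanish.

For $\gamma\ge0$, let $d^W_\gamma$ and $d^H_\gamma$ be the losses (1) given by the unit Sobolev-2 and Hölder balls of order $\gamma$. The case $\gamma=0$ gives the $\ell_2$ and $\ell_1$ distances, and $d_1^H$ is equivalent to $W_1$. We write $d_\gamma$ for either loss. The power of a test $\Phi$ at separation $\Delta$ is
$$\operatorname{power}(\Phi;\Delta)=\inf\{\mathbb P_p(\Phi\text{ rejects}):p\in\mathcal P^\alpha_L,\ d_\gamma(p,1)\ge\Delta\}.$$
Its *detection exponent* is the supremum of those $\beta$ for which $\operatorname{power}(\Phi;n^{-\beta})\to1$.

The optimal exponent, found by Tang and Yang (2023, Theorems 4 and 5), is
$$\beta^*=\frac{2(\alpha+\gamma)}{4\alpha+d}\wedge\frac12 .$$
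They work on $\mathbb R^d$. Their lower bound of order $n^{-\beta^*}$ perturbs the null inside a cube, so it applies on $\mathbb T$. For the upper bound on $\mathbb T$, one can use the Fourier form of their statistic,
$$T_{\gamma,J}=\frac1{n(n-1)}\sum_{i\ne j}\ \sum_{0<|k|\le2^J}|2\pi k|^{-2\gamma}\cos\big(2\pi k\cdot(X_i-X_j)\big).$$
Its mean is $m=\|p-1\|^2_{H^{-\gamma}}-O(2^{-2J(\alpha+\gamma)})$, and its variance is $O(m/n+n^{-2}\sum_{0<|k|\le2^J}|k|^{-4\gamma})$. Chebyshev's inequality with $2^J\asymp n^{2/(4\alpha+d)}$ gives the exponent $\beta^*$ for $d_\gamma^W$. The Hölder case follows from $d^H_0\lesssim d_0^W$ and $d^H_\gamma\lesssim d^W_{\gamma'}$ for $\gamma'<\gamma$.

## 3 Wasserstein Distance and Negative Sobolev Norm

Let $W_q$ be the Wasserstein distance of order $q$ on $\mathbb T$, and put $V(\mu)=W_2^2(\mu,\lambda)$. We identify functions and measures on $\mathbb T$ with periodic ones on $\mathbb R^d$.

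Every probability measure $\mu$ has a unique periodic mean-zero *potential* $u$ such that $|y|^2/2+u(y)$ is convex and $\mathrm{id}+\nabla u$ pushes $\lambda$ to $\mu$. It satisfies $\|\nabla u\|_2^2=V(\mu)$ and $|\nabla u|\le\sqrt d/2$. If $\mu$ has a smooth positive density, then $\mathrm{id}+\nabla u$ is a smooth diffeomorphism (Cordero-Erausquin, 1999).

On bounded densities, the distance to $\lambda$ is equivalent to the loss $d_1^W$ (Loeper, 2006; Peyre, 2018):
$$\|p\|_\infty^{-1}\|p-1\|^2_{H^{-1}}\le V(p)\le4\|p-1\|^2_{H^{-1}}. \tag{2}$$
Unlike that norm, it is finite at $P_n$. For every $q\ge1$ (see Goldman and Trevisan, 2021),
$$\mathbb E_0W_q^q(P_n,\lambda)\le C_q\,n^{-q/d}. \tag{3}$$

Our statistic is $V_n=V(P_n)$. Its null fluctuations have size
$$s_n=\begin{cases}n^{-1},&d=3,\\ n^{-1}\sqrt{\log n},&d=4,\\ n^{-1/2-2/d},&d\ge5.\end{cases}$$

**Proposition 1** (Feng and Mordant, 2026; Feng, 2026). *Under $\mathbb H_0$, the standard deviation $\tau_n$ of $V_n$ satisfies $\tau_n\asymp s_n$, and $(V_n-\mathbb E_0V_n)/\tau_n$ converges in distribution. The limit is standard normal for $d\ge4$. For $d=3$ it is a weighted sum of independent centred exponential variables.*

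## 4 Empirical Wasserstein Distance under the Alternative

The following theorem says that sampling error and signal add like orthogonal vectors. Write $\mathrm{KL}(p)=\int p\log p$.

**Theorem 1.** *There is a constant $C$, depending only on $d$, such that every density $p$ of finite entropy satisfies*
$$0\le \mathbb E_0V_n+V(p)-\mathbb E_pV_n\le C\Big(n^{-1/d}\sqrt{V(p)\,\mathrm{KL}(p)}+n^{-2/d}\,\mathrm{KL}(p)\Big).$$

The error vanishes at the null, so the theorem can resolve signals much smaller than the bias $n^{-2/d}$. For a small perturbation at frequency $k$ we have $\mathrm{KL}(p)\asymp|k|^2V(p)$. The statistic therefore retains essentially all of the signal whenever $|k|\ll n^{1/d}$.

We also need a variance bound away from the null.

**Lemma 1.** *If $\|p\|_\infty\le L$, then $\operatorname{Var}_p(V_n)\le C_{d,L}\,\big(s_n^2+V(p)/n\big)$.*

## 5 Detection Boundary of the Wasserstein Test

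Fix $\eta\in(0,1)$. The test $\Phi_\eta$ rejects when $V_n$ exceeds the $(1-\eta)$-quantile of its null distribution. Define
$$\alpha_d=\frac d4\wedge\Big(\frac d2-1\Big),\qquad \delta_n=\Big(s_n\vee n^{-\frac{2\alpha+2}d}\Big)^{\frac{\alpha+(\gamma\wedge1)}{2\alpha+2}} .$$
When $\alpha\ge\alpha_d$, the maximum equals $s_n$. We begin with the alternatives that the test misses.

**Theorem 2.** *Let $\gamma\geq0$. We have $\limsup_n\operatorname{power}(\Phi_\eta;\Delta_n)\le\eta$ in each of the following cases:*

1. *$\Delta_n=o(\sqrt{s_n})$;*
2. *$\alpha\ge\alpha_d$ and $\Delta_n=o(\delta_n)$;*
3. *$\alpha<\alpha_d$ and $\Delta_n=n^{-\kappa(\alpha+\gamma)}$, where $\kappa>\kappa_0:=\dfrac{2\alpha_d+d+1}{d(2\alpha+d+1)}$.*

The next theorem gives the upper bound and the local power function.

**Theorem 3.**

1. *For all $\alpha>0$ and $\gamma\ge0$, if $\Delta_n/\delta_n\to\infty$, then $\operatorname{power}(\Phi_\eta;\Delta_n)\to1$.*
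2. *Let $d\ge4$ and $p_n=1+t_nh$, where $h$ is smooth with mean zero and $t_n=O(\sqrt{s_n})$. If $Z$ is standard normal with upper $\eta$-quantile $z_\eta$, then*
$$\mathbb P_{p_n}(\Phi_\eta\text{ rejects})=\mathbb P\big(Z+t_n^2\|h\|^2_{H^{-1}}/\tau_n>z_\eta\big)+o(1).$$

Thus $\delta_n$ is the exact detection boundary whenever $\alpha\ge\alpha_d$. Under the Wasserstein loss it equals
$$n^{-1/2}\quad(d=3),\qquad n^{-1/2}(\log n)^{1/4}\quad(d=4),\qquad n^{-1/4-1/d}\quad(d\ge5).$$

**Corollary 1.** *Let $\beta$ be the detection exponent of $\Phi_\eta$.*

1. *For $d\ge5$, $\beta=\beta^*$ if and only if $\alpha=d/4$ and $\gamma\le1$. In that case $\delta_n=n^{-\beta^*}$, with no logarithmic loss.*
2. *For $d\in\{3,4\}$ and $\gamma=1$, $\beta=\beta^*=1/2$ if and only if $\alpha\ge d/2-1$.*

**Remark 1.** The minimax estimation rate under $W_1$ is $n^{-(\alpha+1)/(2\alpha+d)}$ (Uppal et al., 2019). For $d\ge5$ and $\alpha>d^2/(2d-8)$, this is smaller than $n^{-1/4-1/d}$. The test then misses departures from uniformity that can be estimated with vanishing relative error.

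**Remark 2.** For $\alpha<\alpha_d$ our upper and lower bounds do not match. They suffice for Corollary 1, but the exact boundary in that range is not determined here.

## 6 Conclusion

The Wasserstein test has an implicit bandwidth $n^{-1/d}$. It detects alternatives far below the error of the empirical measure, but for $d\geq5$ it is minimax optimal at only one smoothness level. Our proofs use translation invariance of the null. Non-uniform nulls, the $W_1$ statistic and the two-sample permutation test remain to be studied.

# Appendix

**Notations.** Put $r=n^{-1/d}$. Integrals without a domain are over $[0,1)^d$. Let $A_sg(x)$ be the average of $g$ over the ball $B(x,s)\subset\mathbb R^d$, and let $Mg=\sup_{s>0}A_s|g|$. We use the Hardy–Littlewood maximal inequalities freely. We also use the following pointwise bound for locally Lipschitz $F$ (see Hajłasz, 1996):
$$|F(x)-F(x')|\lesssim|x-x'|\sum_{z\in\{x,x'\}}\ \sup_{s\le2|x-x'|}A_s|\nabla F|(z). \tag{4}$$

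Given a probability measure $\mu$ with potential $u$, set $a=\nabla u$, $\psi=|\cdot|^2/2+u$ and $u^c(x)=\inf_y\{u(y)+|x-y|^2/2\}$. Then
$$u^c(x)\le u(y)+\tfrac12|x-y|^2,\quad\text{with equality at }x=y+a(y). \tag{5}$$
Consequently $V(\nu)\ge2\int u^c\,d\nu$ for every probability measure $\nu$, with equality at $\nu=\mu$.

The local length scale of the transport is
$$\sigma(x)=\operatorname*{ess\,sup}_z\big\{(r\vee|a(z)|)-|x-z|/20\big\}.$$
This function is $1/20$-Lipschitz, lies between $r$ and $\sqrt d$, and dominates $|a|$ almost everywhere. Hence
$$|u(x)-u(y)|\le\sigma(y)|x-y|+|x-y|^2/40. \tag{6}$$

The next two lemmas are proved in Appendix C. The first is in the spirit of the regularity theory of Goldman et al. (2021). We need it for samples that are not uniform.

**Lemma 2.** *For every $\mu$ and $q\ge4$, $\|\sigma\|_q\le C_{d,q}\,(r+W_q(\mu,\lambda))$.*

**Lemma 3.** *Let $\varsigma>0$ be periodic and $1/20$-Lipschitz, and put $\tilde\zeta(x)=A_{\varsigma(x)}\zeta(x)$. For almost every $y$ and all $x$ with $|x-y|\le\varsigma(y)$,*
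$$|\tilde\zeta(x)-\zeta(y)|\lesssim\varsigma(y)\,M(\nabla\zeta)(y),$$
$$|\tilde\zeta(x)-\zeta(y)-\nabla\zeta(y)\cdot(x-y)|\lesssim\varsigma(y)^2\,M(\nabla^2\zeta)(y),$$
*for periodic $\zeta$ in $H^1$ and $H^2$ respectively.*

In Appendix A and Section B.1, $\mu$ is the empirical measure of $n$ uniform points. By Lemma 2 and (3),
$$\mathbb E\|\sigma\|_q^q\lesssim r^q\qquad\text{for every }q\geq1. \tag{7}$$

Translation invariance has two consequences. First, the law of $a(y)$ does not depend on $y$. Second, suppose a field $Z\geq0$ is built from $\mu$ in a way that commutes with translations. Then the measures $\mathbb E[Z\mu]$ and $\mathbb E[Z\lambda]$ are multiples of $\lambda$.

For $v=\nabla\phi$ with $\phi$ smooth and periodic, let $\mu^v=(\mathrm{id}+v)_\#\mu$ and
$$Y(v)=V(\mu^v)-V(\mu)-\int|v|^2d\mu,\qquad\Lambda(v)=\int v(y+a(y))\cdot a(y)\,dy.$$
Composing the two transport maps, and using $\int v=0$, gives
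$$Y(v)\le2\Lambda(v),\qquad\mathbb E\Lambda(v)=0. \tag{8}$$

Suppose the eigenvalues $\xi_i$ of $\nabla^2\phi$ exceed $-1$. Then $\phi$ is, up to a constant, the potential of $p=(\mathrm{id}+v)_\#\lambda$, and $\mu^v$ is the empirical measure of a sample from $p$. Changing variables and using $\int\Delta\phi=0$, we get
$$\mathbb EY(v)=\mathbb E_pV_n-\mathbb E_0V_n-V(p),\qquad \mathrm{KL}(p)=\int\sum_i\big(\xi_i-\log(1+\xi_i)\big). \tag{9}$$

## A Proof for the Wasserstein Test

We first bound the linear term $\Lambda$. If $\|\nabla v\|_\infty\le1/2$, then $p\le2^d$ and $\mathrm{KL}(p)\lesssim\|\nabla v\|_2^2$. By (8), $\mathbb E|\Lambda|=2\mathbb E\Lambda_-\le\mathbb E|Y|$. Theorem 1 bounds the mean of $Y$. Lemma 1 bounds the variances of its first two terms, and the third term has variance $\lesssim\|v\|_2^2/n$. Therefore
$$\mathbb E|\Lambda(v)|\lesssim s_n+n^{-1/2}\|v\|_2+r\|v\|_2\|\nabla v\|_2+r^2\|\nabla v\|_2^2. \tag{10}$$

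### A.1 Proof of Theorem 2

By Proposition 1, the distribution functions of the standardized null statistic converge uniformly to a continuous limit. It therefore suffices to couple $\mu$ with a sample from an admissible alternative, or from a mixture of them, so that
$$V_n\le V(\mu)+o_p(s_n). \tag{11}$$

**Cases 1 and 2.** Case 2 with $\gamma\geq1$ is contained in Case 1, so assume $\gamma<1$ in Case 2. Take $k=1$ in Case 1 and $k=\lceil s_n^{-1/(2\alpha+2)}\rceil$ in Case 2. In both cases $rk\lesssim1$ and $k\sqrt{s_n}\to0$.

Let $v(x)=\sqrt{s_n}\sin(2\pi kx_1)\,\mathbf e_1$. Since $s_n\geq 1/n$, (10) gives $\mathbb E|\Lambda(v)|\lesssim s_n$. For any $\theta_n\to0$, (8) gives
$$V(\mu^{\theta_nv})\le V(\mu)+2\theta_n\Lambda(v)+\theta_n^2s_n,$$
which implies (11).

The corresponding density is $p_n(x)=Q_\varepsilon(kx_1)$. Here $\varepsilon=\theta_nk\sqrt{s_n}$, and $Q_\varepsilon$ is the density of $t+\varepsilon\sin2\pi t$ for $t$ uniform on the circle. In every $C^j$ norm,
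$$Q_\varepsilon(t)=1-2\pi\varepsilon\cos2\pi t+O(\varepsilon^2).$$
Thus $\|p_n-1\|_{H^\alpha}\lesssim\varepsilon k^\alpha\lesssim\theta_n$, and $p_n\in\mathcal P^\alpha_L$ for large $n$.

The discriminator $ck^{-\gamma}\cos(2\pi kx_1)$ shows that $d_\gamma(p_n,1)\gtrsim\varepsilon k^{-\gamma}$. This is of order $\theta_n\sqrt{s_n}$ in Case 1 and $\theta_n\delta_n$ in Case 2. It exceeds $\Delta_n$ if $\theta_n\to0$ slowly enough.

**Case 3.** We use Ingster's random-sign prior. Choose $\kappa'\in(\kappa_0,\kappa)$ and put $K=\lceil n^{\kappa'}\rceil$. Since $\kappa_0>1/d$, we have $K^d\ge n$. Fix a nonzero $\varphi\in C_c^\infty((0,1)^d)$ with $\int\varphi=0$ and $|\varphi|\le1$. With independent uniform signs $\omega_j$, let
$$p_\omega(x)=1+\varepsilon\sum_{j\in\{0,\dots,K-1\}^d}\omega_j\varphi(Kx-j),\qquad\varepsilon=cK^{-\alpha}.$$
The sum has $L^2$ norm of order one, and its Sobolev and Hölder norms of order $s$ are $O(K^s)$. So $p_\omega\in\mathcal P_L^\alpha$ for small $c$, and $d_\gamma(p_\omega,1)\gtrsim K^{-\alpha-\gamma}\gg\Delta_n$.

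The allocation of points to the $K^d$ cells has the same law under the null and the mixture. Given the allocation, the cells are independent. Relative to the uniform law, the $N$ points in a cell have joint density $\frac12\sum_\pm\prod_i(1\pm\varepsilon\varphi(Kx_i-j))$. Its total variation distance from uniform is at most
$$1\wedge\sum_{l\ge1}\binom N{2l}\varepsilon^{2l}\le2N(N-1)\varepsilon^2.$$
Couple the two samples maximally in each cell. The number $N_*$ of points that differ satisfies
$$\mathbb EN_*\le2K^d\varepsilon^2\,\mathbb E[N^2(N-1)]\lesssim n^2K^{-d-2\alpha}.$$
Each such point moves by at most $\sqrt d/K\lesssim r$. Keeping the old transport assignment gives
$$V_n-V(\mu)\lesssim \frac{N_*\|\sigma\|_\infty}{nK}.$$

Since $\sigma$ is Lipschitz and bounded, $\|\sigma\|_\infty^{q+d}\lesssim\|\sigma\|_q^q$. By (7), $\|\sigma\|_\infty=O_p(n^{-1/d+\iota})$ for every $\iota>0$. Hence
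$$V_n-V(\mu)\le O_p\big(n^{1-1/d+\iota-\kappa'(2\alpha+d+1)}\big).$$
For small $\iota$ this is $o_p(n^{-(2\alpha_d+2)/d})$, because $\kappa'>\kappa_0$. This proves (11). ∎

### A.2 Proof of Theorem 3

**Part 1.** Let $p\in\mathcal P^\alpha_L$. Interpolating between $H^{-1}$ and $H^\alpha$ and using (2),
$$\mathrm{KL}(p)\le\|p-1\|_2^2\lesssim V(p)^{\alpha/(\alpha+1)}.$$
Put $\bar\gamma=\gamma\wedge1$. A discriminator $f$ mollified at scale $s\lesssim1$ satisfies $\|f-f_s\|_2\lesssim s^{\bar\gamma}$ and $\|\nabla f_s\|_2\lesssim s^{\bar\gamma-1}$. Taking $s=V(p)^{1/(2\alpha+2)}$ gives
$$d_\gamma(p,1)\lesssim s^{\bar\gamma}\|p-1\|_2+s^{\bar\gamma-1}\|p-1\|_{H^{-1}}\lesssim V(p)^{\frac{\alpha+\bar\gamma}{2\alpha+2}}.$$

Thus, uniformly over the alternative, $V(p)\gg s_n\vee r^{2\alpha+2}$ and $r^2\mathrm{KL}(p)=o(V(p))$. For large $n$, Theorem 1 yields $\mathbb E_pV_n\ge\mathbb E_0V_n+V(p)/2$.

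By Lemma 1 and Chebyshev's inequality, the critical value is at most $\mathbb E_0V_n+C_\eta s_n$. The same two tools bound the type II error by a constant times
$$\frac{s_n^2+V(p)/n}{V(p)^2},$$
which tends to zero uniformly.

**Part 2.** Consider the map
$$(t,\phi)\mapsto\big(1+th(x+\nabla\phi)\big)\det(I+\nabla^2\phi)-1.$$
Near the origin it sends mean-zero $C^{2,1/2}$ functions to mean-zero $C^{0,1/2}$ functions. Its derivative in $\phi$ at the origin is the Laplacian. By the implicit function theorem, the potential of $p_n$ is $\phi_n=-t_n\Delta^{-1}h+O(t_n^2)$ in $C^2$.

Let $v_n=\nabla\phi_n$. Apply (10) to $\theta v_n$ for a fixed $\theta>1$, and divide by $\theta$:
$$\mathbb E|\Lambda(v_n)|\lesssim s_n/\theta+\sqrt{s_n/n}+\theta rs_n .$$
Since $ns_n\to\infty$ and $\theta$ is arbitrary, $\Lambda(v_n)=o_p(s_n)$.

By (8), (9) and Theorem 1, the variable $2\Lambda(v_n)-Y(v_n)$ is nonnegative and has mean $O(rs_n)$. So $Y(v_n)=o_p(s_n)$. Also $\int|v_n|^2d\mu=t_n^2\|h\|_{H^{-1}}^2+o_p(s_n)$. Therefore
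$$V(\mu^{v_n})=V(\mu)+t_n^2\|h\|^2_{H^{-1}}+o_p(s_n),$$
and Proposition 1 completes the proof. ∎

### A.3 Proof of Corollary 1

Theorems 2 and 3 give
$$\beta=\frac{\alpha_d+1}{d}\cdot\frac{\alpha+(\gamma\wedge1)}{\alpha+1}\quad(\alpha\ge\alpha_d),\qquad \beta\le\kappa_0(\alpha+\gamma)\wedge\frac{\alpha_d+1}d\quad(\alpha<\alpha_d).$$

Let $d\ge5$. Then $\beta\le\frac14+\frac1d<\frac12$. The inequality $\frac{d+4}{4d(\alpha+1)}<\frac2{4\alpha+d}$ is equivalent to $\alpha>d/4$. The inequality $\kappa_0<\frac2{4\alpha+d}$ is equivalent to $\alpha<d/4$. Hence $\beta<\beta^*$ whenever $\alpha\ne d/4$.

At $\alpha=d/4$ we have $\beta=\frac{\alpha+(\gamma\wedge1)}d$ and $\beta^*=\frac{\alpha+\gamma}d\wedge\frac12$. These agree exactly when $\gamma\le1$.

For $d\in\{3,4\}$ we have $(\alpha_d+1)/d=1/2$, and $\kappa_0(\alpha+1)<1/2$ is equivalent to $\alpha<d/2-1$. ∎

## B Proof for the Mean and Variance

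### B.1 Proof of Theorem 1

Smoothing $p$ with the heat kernel does not increase its entropy. Both $V(p)$ and $\mathbb E_pV_n$ are weakly continuous in $p$. We may therefore assume that $p$ is smooth and positive. Let $\phi$ be its potential and $v=\nabla\phi$. The first inequality then follows from (8) and (9).

**Step 1: entropy controls the Hessian.** Since $\xi-\log(1+\xi)\gtrsim\xi^2\wedge|\xi|$, formula (9) gives the first of the bounds
$$\int|\nabla^2\phi|^2\wedge|\nabla^2\phi|\lesssim\mathrm{KL}(p),\qquad\int(g\wedge1)^2\lesssim\mathrm{KL}(p), \tag{12}$$
where $g=M(\nabla^2\phi)$. For the second, split $|\nabla^2\phi|$ according to whether it exceeds 1. Apply the $L^2$ maximal inequality to the small part and the weak $L^1$ inequality to the large part.

**Step 2: reduction to a remainder.** Let $\pi$ be the law of a pair $(x,y)$ such that $y$ is uniform on $[0,1)^d$, $x\in\mathbb R^d$ has law $\mu$ modulo $\mathbb Z^d$, and
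$$\int|x+v(x)-y|^2d\pi=V(\mu^v).$$
Put $\ell=|x-y|$ and
$$e(x,y)=\phi(y)-\phi(x)-v(x)\cdot(y-x),\qquad D(x,y)=\tfrac12\ell^2-u^c(x)+u(y).$$
Expanding the square gives
$$\tfrac12Y(v)=\int\phi\,d(\mu-\lambda)+\int(e+D)\,d\pi.$$
The first term has mean zero.

Let $\bar e(y)=e(y+a(y),y)\wedge|a(y)|^2$. For a fixed vector $z$ we have $\int e(y+z,y)\,dy=0$. Taylor's formula, Jensen's inequality and (12) also give
$$\int\big(e(y+z,y)-|z|^2\big)_+dy\le|z|^2\int\big(|\nabla^2\phi|-1\big)_+\lesssim|z|^2\,\mathrm{KL}(p).$$
Since the law of $a(y)$ does not depend on $y$, it follows that $\mathbb E\int\bar e\ge-Cr^2\mathrm{KL}(p)$.

It remains to bound $\mathbb E\int R\,d\pi$ from above, where $R(x,y)=\bar e(y)-e(x,y)-D(x,y)$. Because $u^c\le u$,
$$R\le\sigma(y)^2+u(x)-u(y)-\big(\tfrac12\ell^2+e\big). \tag{13}$$
The last bracket is nonnegative by convexity of $|\cdot|^2/2+\phi$.

**Step 3: long pairs, $\ell>10\sigma(y)$.** If $e\ge-\ell^2/4$, then (6) and (13) give
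$$R\le\ell^2\big(\tfrac1{100}+\tfrac1{10}+\tfrac1{40}-\tfrac14\big)<0.$$

Suppose instead that $e<-\ell^2/4$. Then $v$ differs from $v(x)$ by more than $\ell/4$ somewhere on the segment $[x,y]$. So for any vector $v_0$ there is a point $z\in[x,y]$ with $|v(z)-v_0|>\ell/8$.

Monotonicity of $\mathrm{id}+v$ says that $(v(w)-v(z))\cdot(w-z)\ge-|w-z|^2$. Hence $|v(w)-v_0|\ge\ell/32$ whenever $|w-z|\le\ell/32$ and $w-z$ makes an angle of at most $\pi/3$ with $v(z)-v_0$. Therefore
$$A_{2\ell}|v-v_0|\ge c\,\ell\quad\text{at both }x\text{ and }y.$$
Taking $v_0=0$ shows that $\ell\lesssim Mv(y)$. Taking $v_0$ to be the average of $v$ over either ball, the Poincaré inequality shows that $g(x),g(y)\ge c_0$ for a constant $c_0>0$.

Now (4) and (13) give
$$R\lesssim Mv(y)\,\big(G(x)+G(y)\big),\qquad G=M\sigma\cdot\mathbf 1\{g\ge c_0\}.$$
The function $M\sigma$ is $1/20$-Lipschitz and dominates $|a|$, so $M\sigma(y+a(y))\le2M\sigma(y)$. By translation invariance, (7) and (12),
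$$\mathbb E\int G^2d(\mu+\lambda)=\lambda\{g\ge c_0\}\ \mathbb E\int(M\sigma)^2d(\mu+\lambda)\lesssim r^2\,\mathrm{KL}(p).$$
Also $\|Mv\|_2^2\lesssim V(p)$. By Cauchy–Schwarz, long pairs contribute at most $Cr\sqrt{V(p)\mathrm{KL}(p)}$.

**Step 4: short pairs, $\ell\le10\sigma(y)$.** Here we use that the gradient of a convex function has little total variation, an idea familiar from stability estimates such as those of Carlier et al. (2024).

Let $x_0=y+a(y)$. Both $x$ and $x_0$ are atoms of the periodic measure $\mu$. Let $X$ be the one at which $g$ is larger. Then $\sigma(y)\le2\sigma(X)$, so $y$ lies in the cube $Q_X$ with centre $X$ and half-side $20\sigma(X)$.

If $g(X)>1$, then (6) and (13) give $R\le C\sigma(X)^2$.

If $g(X)\le1$, apply (4) to $z\mapsto e(z,y)$, whose gradient is $\nabla^2\phi(z)(z-y)$. On the balls involved, $|z-y|\lesssim\sigma(X)$. Hence
$$|e(x,y)-e(x_0,y)|\le t|x-x_0|,\qquad t=C_1\sigma(X)g(X).$$
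By (5), $D(x,y)\ge x\cdot z-\psi(y+z)+\psi(y)$ for every $z$. Choose $z$ with $|z|=t$ and $z\cdot(x-x_0)=t|x-x_0|$. Then
$$R\le\psi(y+z)-\psi(y)-x_0\cdot z.$$
The right side is a nonnegative convex function of $z$. The point $z$ lies in the convex hull of the points $\pm\sqrt d\,t\,\mathbf e_j$. Bounding the function by the sum of its values at these points gives
$$R\le\sum_{j=1}^d\big[\psi(y+\sqrt d\,t\,\mathbf e_j)+\psi(y-\sqrt d\,t\,\mathbf e_j)-2\psi(y)\big]. \tag{14}$$

A convex function $F$ of one variable satisfies
$$\int_{s_1}^{s_2}[F(s+\tau)+F(s-\tau)-2F(s)]\,ds\le\tau^2\,[F'(s_2+\tau)-F'(s_1-\tau)].$$
Since $t\lesssim\sigma(X)$, the map $\nabla\psi=\mathrm{id}+a$ oscillates by $O(\sigma(X))$ on the $\sqrt d\,t$-neighbourhood of $Q_X$. Integrating along coordinate lines, the right side of (14) has integral $O(t^2\sigma(X)^d)$ over $Q_X$.

In either case, $R(x,y)\le R_X(y)$ for a nonnegative function $R_X$ supported in $Q_X$ with
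$$\int_{\mathbb R^d} R_X\lesssim\sigma(X)^{d+2}(g(X)\wedge1)^2.$$
Sum over all atoms $X$ and use periodicity. The expected contribution of short pairs is then at most a constant times
$$n\,\mathbb E\int\sigma^{d+2}(g\wedge1)^2d\mu=n\Big(\mathbb E\int\sigma^{d+2}d\mu\Big)\int(g\wedge1)^2\lesssim nr^{d+2}\,\mathrm{KL}(p).$$
Here we used translation invariance, $\sigma(y+a(y))\le2\sigma(y)$, (7) and (12). Since $nr^d=1$, the theorem follows. ∎

### B.2 Proof of Lemma 1

Now take $\mu=P_n$. As $V_n$ is bounded, we may assume $r<1/2$.

Following del Barrio and Loubes (2019), we combine duality with the Efron–Stein inequality. Replacing $X_i$ by an independent copy $X_i'$ lowers $V_n$ by at most $\frac2n|u^c(X_i)-u^c(X_i')|$. By (6), $u-\sigma^2\le u^c\le u$. Together with (5), this gives
$$\operatorname{Var}_p(V_n)\lesssim\frac1n\,\mathbb E\Big[\int(u^c)^2d\mu+L\|u^c\|_2^2\Big]\lesssim\frac1n\,\mathbb E\big[\|u\|_2^2+\|\sigma\|_4^4\big]. \tag{15}$$

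Represent $X_i=U_i+v(U_i)$, where the $U_i$ are uniform and $v$ is the gradient of the potential of $p$. By Lemma 2, (3) and the triangle inequality,
$$\mathbb E\|\sigma\|_4^4\lesssim r^4+\|v\|_4^4\lesssim ns_n^2+V(p). \tag{16}$$

To bound $u$, solve $-\Delta\zeta=u$ with $\int\zeta=0$. Lemma 3 with $\varsigma=\sigma$ gives
$$\|u\|_2^2=\int\nabla\zeta\cdot a=\int\tilde\zeta\,d\mu+O\big(\|\sigma\|_4^2\|u\|_2\big).$$
Integration by parts shows that $\partial_sA_s\zeta(x)$ is the average of $\frac s2(1-|z|^2)\Delta\zeta(x+sz)$ over the unit ball. Thus $|\partial_sA_s\zeta|\le sA_s|u|$. Moreover, $|x-y|\le s\le\sigma(x)$ implies $s\le2\sigma(y)$. By Fubini's theorem,
$$\Big|\int(\tilde\zeta-A_r\zeta)\,d\mu\Big|\le\int|u(y)|\int_r^{2\sigma(y)}s\,A_s\mu(y)\,ds\,dy,$$
where $A_s\mu(y)=\mu(B(y,s))/|B(y,s)|$.

For $s\ge1/2$, $A_s\mu$ is bounded by a constant. So the inner integral is at most $C\sigma(y)^2+H(y)$, with
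$$H=\int_r^{1/2}s\,(A_s\mu-2L)_+\,ds.$$
Since $\int A_r\zeta\,d\mu=\int\zeta\,(A_r\mu-1)$, we conclude that
$$\|u\|_2\lesssim\|\sigma\|_4^2+\|H\|_2+\|A_r\mu-1\|_{H^{-2}}. \tag{17}$$

For $r\le s\le1/2$, the fourth central moment of a binomial variable gives
$$\mathbb E(A_s\mu-2L)_+^2\le L^{-2}\,\mathbb E|A_s\mu-A_sp|^4\lesssim(r/s)^{2d}.$$
As $d\ge3$, Minkowski's inequality yields $\mathbb E\|H\|_2^2\lesssim r^4$.

The Fourier multipliers $c_k$ of $A_r$ satisfy $|c_k|\le1$ and $\sum|c_k|^2\lesssim n$. Also $\mathbb E|\hat\mu_k|^2\le|\hat p_k|^2+1/n$. Splitting the sum at $|k|=1/r$ and using (2),
$$\mathbb E\|A_r\mu-1\|_{H^{-2}}^2\lesssim\|p-1\|^2_{H^{-1}}+\frac1n\sum_{0<|k|\le1/r}|k|^{-4}+r^4\lesssim V(p)+ns_n^2.$$
Substituting these bounds and (16) into (17) and (15) proves the lemma. ∎

## C Proof of Technical Results

### C.1 Proof of Lemma 2

Let $\mathrm{id}+b$ be a $W_q$-optimal map from $\lambda$ to $\mu$, with $b$ periodic and $\|b\|_q=W_q(\mu,\lambda)$ (McCann, 2001). Put $m=r\vee|a|\vee|b|$. For $0<\varepsilon\le1/20$, define
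$$\rho_\varepsilon(x)=\operatorname*{ess\,sup}_z\{m(z)-\varepsilon|x-z|\},\qquad\varsigma=\rho_{1/20}\ge\sigma.$$

**Step 1: $\rho_\varepsilon\le C_\varepsilon Mm$.** We argue as in Bouchitté et al. (2007). For $z,w$ outside a null set, optimality gives
$$|b(z)|^q+|b(w)|^q\le|b(z)+z-w|^q+|b(w)+w-z|^q.$$
Let $w\in B(z+b(z)/2,\,|b(z)|/10)$. If $|b(w)|\le|b(z)|/10$, the right side is at most $(0.6^q+0.7^q)|b(z)|^q<|b(z)|^q$, a contradiction. The same argument applies to $a$ with exponent 2.

Thus, for almost every $z$, we have $m\ge m(z)/10$ almost everywhere on a ball of radius $m(z)/10$ inside $B(z,m(z))$. If $m(z)>\varepsilon|x-z|$, that ball lies in $B(x,(1+1/\varepsilon)m(z))$. Hence $m(z)\le C_\varepsilon Mm(x)$, which proves the claim.

In particular $\|\sigma\|_q\lesssim\|m\|_q$, so it suffices to bound $\|m\|_q$.

**Step 2: weights.** Let $\rho=(M(\rho_\varepsilon^{q-1}))^{1/(q-1)}$. By Minkowski's inequality, $\rho$ is $\varepsilon$-Lipschitz. It also satisfies $\rho\ge\varsigma\ge m$ and $\|\rho\|_q\le C_\varepsilon\|m\|_q$.

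We use two classical facts (Duoandikoetxea, 2001, Chapter 7).

- For $0\le\theta<1$, $(MF)^\theta$ is an $A_1$ weight, with constant depending only on $d$ and $\theta$.
- The maximal operator and the second-order Riesz transforms are bounded on $L^2$ with respect to such a weight and its reciprocal, with norms controlled by that constant.

These apply to $\chi=\rho^{q-2}$ and to $\rho^{q-4}$, with constants independent of $\varepsilon$. Put $I=\int\chi m^2$. Step 1 then gives $\int\chi\varsigma^2\lesssim I$.

**Step 3: linearization.** Solve $\Delta u_b=\operatorname{div}b$ with $\int u_b=0$, so that $\|\nabla u_b\|_q\lesssim\|b\|_q$. Let $w=u-u_b$. Since $y+a(y)$ and $y+b(y)$ have the same law on $\mathbb T$, Lemma 3 gives
$$\Big|\int w\,\Delta\zeta\Big|=\Big|\int\nabla\zeta\cdot(a-b)\Big|\lesssim\int\varsigma^2M(\nabla^2\zeta).$$
Choose $\zeta$ with $\Delta\zeta=\rho^{q-4}w-\int\rho^{q-4}w$. Cauchy–Schwarz and the weighted bounds for the weight $\rho^{4-q}$ yield
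$$\int\rho^{q-4}w^2\lesssim\int\rho^{q-4}\varsigma^4\le\int\chi\varsigma^2\lesssim I. \tag{18}$$

**Step 4: comparison of the two maps.** The function $\chi\cdot(u^c-\widetilde{u_b})$ has the same integral after composition with $\mathrm{id}+a$ as with $\mathrm{id}+b$. By (5) and Lemma 3,
$$\int\chi(y+a)\big[w+\tfrac12|a|^2-C\varsigma M(\nabla u_b)\big]\le\int\chi(y+b)\big[w+\tfrac12|b|^2+C\varsigma M(\nabla u_b)\big].$$
Both $\chi(y+a)$ and $\chi(y+b)$ differ from $\chi(y)$ by at most $C\varepsilon\rho^{q-3}m\le C\varepsilon\chi$. For small $\varepsilon$, therefore,
$$I\lesssim\int\chi\,(r^2+|b|^2)+\int\chi\,\varsigma\,M(\nabla u_b)+\varepsilon\int\rho^{q-3}m|w|.$$

By Cauchy–Schwarz and (18), the last term is $O(\varepsilon I)$. The middle term is at most $CI^{1/2}\big(\int\chi\,M(\nabla u_b)^2\big)^{1/2}$. Since $I$ is finite, we may fix $\varepsilon$ small and absorb. Hölder's inequality then gives
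$$\|m\|_q^q\le I\lesssim\|\rho\|_q^{q-2}(r+\|b\|_q)^2\lesssim\|m\|_q^{q-2}(r+\|b\|_q)^2.$$
Hence $\|m\|_q\lesssim r+W_q(\mu,\lambda)$. ∎

### C.2 Proof of Lemma 3

The ball $B(x,\varsigma(x))$ lies in $B(y,3\varsigma(y))$ and has comparable volume. The average of an affine function over it is the value of that function at $x$. It therefore suffices to bound the average over $B(y,s)$, with $s=3\varsigma(y)$, of the absolute Taylor remainder of $\zeta$ at $y$.

Let $j=1$ for the constant approximation and $j=2$ for the affine one. The integral form of the remainder bounds this average by
$$s^j\int_0^1A_{ts}|\nabla^j\zeta|(y)\,dt\le s^jM(\nabla^j\zeta)(y).$$
For Sobolev functions, the integral form holds for almost every $y$ along almost every ray. ∎
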